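# A Graphop Analysis of Robustness to Incomplete Information: Potential Maximizers Need Not Be Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium is robust if it survives every perturbation in which, with high probability, all players know that their payoffs are unchanged. Two versions of this notion are in use: 1) the original one of Kajii and Morris, where the exceptional types have arbitrary payoffs, and 2) robustness to canonical elaborations, where they have dominant actions. Ui proved in 2001 that a unique potential maximizer is robust in the second sense, leaving open whether the two notions agree. We show that they do not. We give an explicit three-player common-interest game that has a unique potential maximizer and no robust equilibrium. The maximizer remains non-robust for approximate equilibria and under small changes of the payoffs. The setting can be described in terms of the graphop analysis of message passing networks: beliefs are bounded fiber operators, and equilibria are diagonal restrictions of their profiles.

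## 1 Introduction

Game-theoretic predictions usually assume that payoffs are common knowledge. Rubinstein's electronic mail game [15] shows that a small departure from this assumption can eliminate a strict equilibrium. Kajii and Morris [8] therefore asked which equilibria persist in all nearby games of incomplete information, called *elaborations*. Their notion of robustness has become a standard criterion for equilibrium selection.

**A basic approach to robustness.** Much of the theory rests on two informal principles.

- **Potential maximization.** Suppose that the exceptional types have dominant actions. Fix these actions, and let the other types maximize the expected potential. The result is an equilibrium close to the potential maximizer [18, 12].
- **Contagion.** To show that an equilibrium is not robust, fix the actions of a few types and iterate best responses until another action has spread.

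**Limitations in previous results.** The first principle covers only elaborations whose exceptional types have dominant actions, called *canonical* [9]. It leaves two questions.

1. Is an equilibrium that is robust to canonical elaborations robust to all elaborations?
2. In particular, is a unique potential maximizer robust?

Pram [14] proved that the two notions agree if Bayesian Nash equilibrium is replaced by agent normal form correlated equilibrium. Takahashi [17] separated the corresponding notions for *sets* of outcomes. To our knowledge, both questions have remained open for a single equilibrium under the original solution concept.

**Our contribution.** We answer both questions negatively, and relate the answer to an idea of Amran, Gilat and Levie [1] in the theory of graph neural networks. They represent a graph by a bounded fiber operator and compare two of its invariants. The coarser one, the DIDM, records what message passing can compute. The finer one, the profile, records how the operator acts on all test functions. Computations are recovered from the profile by restricting it to a diagonal.

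For an elaboration, the DIDM is the distribution of belief hierarchies. We show that 1) equilibria are diagonal restrictions of the profile, and 2) the DIDM of a finite elaboration can never certify that the maximizer of a common-interest game is non-robust. Our counterexample uses fixed-point constraints, which profiles see and hierarchies do not. We then 3) build an elaboration in which a message passing network of negligible mass reads the other types and feeds its output back to them. The resulting constraint forces a deviation that doubles in mass from one level of the construction to the next.

### 1.1 Related Work

Profiles are due to Backhausz and Szegedy [2], and iterated degree measures to Grebík and Rocha [6]. The latter were brought to graph learning in [3]. From [1] we take the operator-with-signal formalism, diagonal restriction, and the comparison of the two invariants. We use no theorem of these papers as a black box.

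Belief hierarchies were formalized by Mertens and Zamir [11], and it is known that equilibria can depend on more than hierarchies [5, 10]. Approximate equilibria of elaborations are studied in [7]. For generic binary-action supermodular games, robustness is characterized by monotone potentials [13]. Our game is not supermodular.

Theorem 3.2(1) is Ui's argument [18], and Theorem 3.2(2) is a variant of Pram's use of correlation [14]. Propagating mixed actions through indifference conditions is a familiar device, see e.g. [16]. Our three-valued reasoning resembles that of the Pure-Circuit problem [4]. The new ingredient is the amplification in Proposition 4.2.

## 2 Background

### 2.1 Basic Definitions

**Games.** A finite game $g$ has players $1,\dots,n$, action sets $S_i$, and payoffs $g_i:S\to\mathbb R$, where $S=\prod_iS_i$. It has *common interest* if $g_i=-\ell$ for all $i$. We call $\ell$ the *loss*. Such a game is a potential game with potential $-\ell$.

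**Incomplete information.** A game of incomplete information consists of a countable state space $\Omega$, a prior $\mu$ of full support, a partition $\mathcal T_i$ of $\Omega$ for each player, and bounded payoffs $u_i:S\times\Omega\to\mathbb R$. The cells of $\mathcal T_i$ are the *types* of player $i$.

A strategy $x_i:\Omega\to\Delta(S_i)$ is constant on these types, and players randomize independently. The *outcome* of $x=(x_i)_i$ is the distribution $\int\bigotimes_ix_i\,d\mu$ on $S$. The *regret* of a type is the most it can gain, in conditional expectation, by changing its action. In a *$\delta$-equilibrium*, every type has regret at most $\delta$. An *equilibrium* is a $0$-equilibrium.

**Robustness.** A type of player $i$ is *normal* if $u_i(\cdot,\omega)=g_i$ at all of its states, and *deviant* otherwise. The game is an *$\varepsilon$-elaboration* of $g$ if the union of the deviant types has probability at most $\varepsilon$. It is *canonical* if each deviant type has a strictly dominant action.

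**Definition 2.1 (Robustness [8, 9]).** A distribution $\pi$ on $S$ is *robust* if for every $\theta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-elaboration has an equilibrium whose outcome is within $\theta$ of $\pi$. It is *canonically robust* if this holds for canonical elaborations. An action profile is identified with its point mass.

### 2.2 Bofops, Profiles and DIDMs

A *bounded fiber operator*, or *bofop* [1], is a self-adjoint, positivity preserving operator that is bounded on $L^\infty(\Omega)$. It has the form $(Av)(\omega)=\int v\,d\nu_\omega$, and the measures $\nu_\omega$ are its *fibers*. We use several bofops $A_1,\dots,A_n$, with fibers $\nu_{i,\omega}$, and a bounded vector-valued *signal* $f$.

- The *$k$-profile* is the set of laws of $(v,A_1v,\dots,A_nv,f)$, over all bounded $v:\Omega\to\mathbb R^k$.
- The *distribution of iterated degree measures* (DIDM) of order $l$ is the law of $\chi_l$, where $\chi_0=f$ and
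$$\chi_{l+1}(\omega)=\Big(\chi_l(\omega),\ \big((\chi_l)_*\nu_{i,\omega}\big)_{i\le n}\Big).$$

## 3 Elaborations as Bofop-Signals

Given an elaboration, let $A_i$ be the conditional expectation on $\mathcal T_i$, and let $f(\omega)=(u_i(\cdot,\omega))_i$. Each $A_i$ is a bofop of norm one whose fibers are the beliefs of player $i$. The DIDMs describe the hierarchies of beliefs about payoffs.

Every fiber has mass one, however unlikely its type is. A very light type can therefore observe a heavy type while barely affecting it.

### 3.1 Equilibria Only See Profiles

**Proposition 3.1.** *For every $\delta\ge0$, the set of $\delta$-equilibrium outcomes is determined by the $k$-profile, where $k=2\sum_i|S_i|$.*

*Proof.* Write a test function as $v=(x_i,\xi_i)_i$, with $x_i,\xi_i$ valued in $\mathbb R^{S_i}$. Let $\Phi_i(x,f)$ be the vector of payoffs of the actions of player $i$ against $x_{-i}$, under the payoff table $f$. Restrict the profile to laws supported on the closed set defined by
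$$x_i\in\Delta(S_i),\qquad A_ix_i=x_i,\qquad \xi_i=\Phi_i(x,f),\qquad \max_{\alpha\in S_i}(A_i\xi_i)(\alpha)-\langle x_i,A_i\xi_i\rangle\le\delta$$
for all $i$. These conditions hold exactly when $x$ is a $\delta$-equilibrium and $\xi=\Phi(x,f)$. The outcome is the mean of $\bigotimes_ix_i$ under such a law. ∎

### 3.2 DIDMs Cannot Certify Non-Robustness

**Theorem 3.2.** *Let $g$ have common loss $\ell$, with $\ell(\alpha^*)=0$ and $0<\eta\le\ell(\alpha)\le\Lambda$ for $\alpha\ne\alpha^*$.*

1. *Every canonical $\varepsilon$-elaboration has an equilibrium that plays $\alpha^*$ with probability at least $1-\Lambda\varepsilon/\eta$.*
2. *For every finite $\varepsilon$-elaboration, some finite $\varepsilon$-elaboration with the same DIDMs of all orders has such an equilibrium.*

The proof is in Appendix A. By part 2, a finite counterexample must rely on information that belief hierarchies do not contain.

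## 4 A Non-Robust Potential Maximizer

Throughout, we fix
$$K=1000,\qquad \eta=10^{-5},\qquad \tau=10^{-7}.$$

### 4.1 The Game

There are three players and five *switches* with values in $\{0,1\}$. Player 1 chooses $a$, player 2 chooses $(b,z)$, and player 3 chooses $(s,y)$. The game $g$ has common loss
$$\ell=(13-8s-4y)\,|a-b|+s+y+30\,y(1-z)(1-a)+\tfrac1{10}|s-z|+\eta(a+b).\tag{1}$$
The loss vanishes at the all-zero action profile $\mathbf 0$ and lies in $[\eta,46]$ elsewhere. Thus $\mathbf 0$ is a strict equilibrium and the unique potential maximizer.

Players 1 and 2 want to coordinate, with a slight preference for $0$. When they miscoordinate often enough, player 3 sets $s=1$, and at a higher threshold also $y=1$. The switch $y$ pushes $a$ towards $1$, unless player 2 cancels the push by setting $z=1$.

**Theorem 4.1.** *For every $\varepsilon>0$, the game (1) has a finite $\varepsilon$-elaboration, with payoffs in $[-46,46]$, in which every $\tau^3$-equilibrium plays $\mathbf 0$ with probability less than $0.99$.*

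### 4.2 The Elaborations

Fix a number of levels $N\ge1$. Put $w_j=K+1-j$ and $W=\sum_{j=1}^Kw_j=500500$. The elaboration $U_N$ has the following types.

- *Chain types* $t_{k,0},\dots,t_{k,K}$, for $1\le k\le N$. Type $t_{k,j}$ belongs to player 1 for even $j$ and to player 2 for odd $j$. We call $t_{k,0}$ the *head* and $t_{k,K}$ the *tail* of level $k$.
- *Drivers* $c_1,\dots,c_N$ of player 3.
- *Gates* $d_1,\dots,d_{N+1}$. Gate $d_k$ belongs to player 3 for odd $k$ and to player 2 for even $k$. Its *output* $o_k$ is its switch $y$ or $b$, respectively. We also write $c_0=d_1$.
- *Anchors* $*_1,*_2,*_3$, one for each player.

The states are listed below, for $1\le k\le N$ and $1\le j\le K$. Each type is the set of states at which it is listed. The prior is proportional to the masses.

| State | Mass | Types |
|---|---|---|
| link $e_{k,j}$ | $2^kw_j$ | $t_{k,j-1},\ t_{k,j},\ c_k$ |
| input $h_k$ | $2^k\cdot2K$ | $t_{k,0},\ *_2,\ c_{k-1}$ |
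| probe $r_k$ | $\tau$ | $t_{k,K},\ d_k,\ d_{k+1}$ |
| rest state | total mass of all other states | $*_1,\ *_2,\ *_3$ |

All types other than the gates are normal. The gates have the following payoffs.

- Gate $d_1$ receives $-s+o_1\big(\frac12-\max\{a,o_2\}\big)$ at $r_1$, and $-s$ at $h_1$.
- For $2\le k\le N$, gate $d_k$ receives $o_k\big(\max\{a,o_{k+1}\}-\frac12\big)$ at $r_k$, and $0$ at $r_{k-1}$.
- Gate $d_{N+1}$ receives $-o_{N+1}$.

The rest state has probability $1/2$. The other states have total mass
$$(2^{N+1}-2)(W+2K)+N\tau\le\tfrac52\,2^NW,$$
so the links of level $N$ have total probability at least $1/5$. The deviant types cover mass $4K+N\tau$. Hence $U_N$ is an $\varepsilon$-elaboration for some $N=O(1+\log(1/\varepsilon))$.

### 4.3 Message Passing Through One Level

Fix a $\tau^3$-equilibrium of $U_N$. A switch of a type is *low* if it equals $1$ with probability at most $\tau$. It is *high* if this probability is at least $1-\tau$, and *mixed* otherwise. For a chain type these words refer to $a$ or $b$, and for a gate to its output. For $0\le k\le N$, we call $c_k$ *off* if its $s$ and $y$ are both low, and *on* if its $y$ is high.

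**Proposition 4.2 (Amplification).** *Suppose that each switch of $*_2$ equals $1$ with probability at most $0.02$. Then, for $1\le k\le N$:*

1. *If $c_{k-1}$ is off, then the tail of level $k$ is low and $c_k$ is off.*
2. *If $c_{k-1}$ is on, then the tail of level $k$ is high.*
3. *If the tail of level $k$ is mixed, then $c_k$ is on.*

The proof is in Appendix B. The masses decrease along a chain, so either pure action spreads from head to tail. A mixed tail therefore forces the entire chain to mix. The resulting miscoordination is proportional to the total mass of the chain, which is much larger than the mass of its head. This gives $c_k$ enough incentive to push the head of a chain twice as heavy.

### 4.4 Restriction to the Diagonal

The gates form a message passing network that computes the negated OR of the tails. Its output $d_1$ is also the input $c_0$ of the first level.

**Proposition 4.3 (Feedback).** *If some tail is high, then $c_0$ is off. If all tails are low, then $c_0$ is on.*

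The proof is in Appendix C.

*Proof of Theorem 4.1.* Consider a $\tau^3$-equilibrium of $U_N$. If a switch of $*_2$ equals $1$ with probability above $0.02$, then the rest state alone contributes probability above $0.01$ to action profiles other than $\mathbf 0$. So assume that Proposition 4.2 applies.

If some tail were high, then $c_0$ would be off. Applying part 1 successively to all levels would make every tail low, a contradiction. Thus no tail is high.

If all tails were low, then $c_0$ would be on, and part 2 would make the first tail high. Thus the tail of some level $k$ is mixed, and $c_k$ is on by part 3.

If $k<N$, then part 2 makes the tail of level $k+1$ high, which we have excluded. Hence $c_N$ is on, and $y=1$ is played with probability at least $(1-\tau)/5>0.01$. ∎

## 5 Theoretical Applications

### 5.1 Non-Equivalence of the Two Notions of Robustness

**Corollary 5.1.** *In the game (1), the action profile $\mathbf 0$ is canonically robust but not robust. Moreover, the game has no robust distribution.*

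The first assertion combines Theorems 3.2(1) and 4.1. The second is proved in Appendix D.

By Theorem 3.2(2), each $U_N$ also has a twin with the same belief hierarchies, in which $\mathbf 0$ is played in equilibrium with probability tending to one. By Proposition 3.1, the two have different profiles for large $N$.

### 5.2 Nearby Games and Binary Actions

**Corollary 5.2.**

1. *If $\max_i\|g_i'-g_i\|_\infty\le\tau^3/2$, then $\mathbf 0$ is not robust in $g'$. In particular, the two notions differ on a nonempty open subset of the space of common-interest games with these action sets.*
2. *Theorem 4.1 and Corollary 5.1 also hold for a five-player common-interest game with two actions per player.*

The proof is in Appendix D.

## 6 Conclusion

We showed that robustness to canonical elaborations is strictly weaker than robustness, even for a strict equilibrium that uniquely maximizes a common payoff. The restriction in Ui's theorem is therefore necessary. Deviant types with fixed actions can force only a deviation proportional to their probability. Deviant types that react to the others can force a deviation of constant size.

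**Limitations.** The construction uses three players, and we do not settle the two-player case. Potential games are non-generic among all games, so our results do not exclude that the two notions agree for generic payoffs. The constants are not optimized.

## References

[1] O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.

[2] Á. Backhausz, B. Szegedy. Action convergence of operators and graphs. *Canadian Journal of Mathematics*, 2022.

[3] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

[4] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.

[5] J. Ely, M. Pęski. Hierarchies of belief and interim rationalizability. *Theoretical Economics*, 2006.

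[6] J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.

[7] O. Haimanko, A. Kajii. Approximate robustness of equilibrium to incomplete information. *International Journal of Game Theory*, 2016.

[8] A. Kajii, S. Morris. The robustness of equilibria to incomplete information. *Econometrica*, 1997.

[9] A. Kajii, S. Morris. Refinements and higher-order beliefs: a unified survey. Working paper, 1997; *Japanese Economic Review*, 2020.

[10] Q. Liu. On redundant types and Bayesian formulation of incomplete information. *Journal of Economic Theory*, 2009.

[11] J.-F. Mertens, S. Zamir. Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory*, 1985.

[12] S. Morris, T. Ui. Generalized potentials and robust sets of equilibria. *Journal of Economic Theory*, 2005.

[13] D. Oyama, S. Takahashi. Generalized belief operator and robustness in binary-action supermodular games. *Econometrica*, 2020.

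[14] K. Pram. On the equivalence of robustness to canonical and general elaborations. *Journal of Economic Theory*, 2019.

[15] A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 1989.

[16] R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics*, 2003.

[17] S. Takahashi. Non-equivalence between all and canonical elaborations. *Japanese Economic Review*, 2020.

[18] T. Ui. Robust equilibria of potential games. *Econometrica*, 2001.

# Appendix

## A Proof of Theorem 3.2

Whatever the deviant types do, the expected loss is at most $\Lambda\varepsilon$ if all normal types follow $\alpha^*$. Any strategy profile with expected loss at most $\Lambda\varepsilon$ plays $\alpha^*$ with probability at least $1-\Lambda\varepsilon/\eta$.

**Part 1.** Let the deviant types play their dominant actions. The strategies of the normal types form a compact product of simplices. The expected loss is continuous on it by dominated convergence, so it has a minimizer, of value at most $\Lambda\varepsilon$. A profitable deviation by a normal type would lower the expected loss. Hence the minimizer is an equilibrium.

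**Part 2.** Consider an auxiliary finite game whose players are the deviant types and one coordinator. The deviant types keep their conditional expected payoffs. The coordinator chooses a plan $\rho$, assigning an action to every normal type, and minimizes the expected loss. Take a mixed Nash equilibrium $(x,\lambda)$, and let $R$ be the support of the coordinator's strategy $\lambda$. Every $\rho\in R$ minimizes the expected loss against $x$.

Define a new elaboration on $\Omega\times R$, with prior $\mu\otimes\lambda$ and payoffs inherited from $\Omega$. Split each normal type $t$ into the types $t\times\{\rho\}$, and replace each deviant type $t$ by $t\times R$. This is again an $\varepsilon$-elaboration.

Let $t\times\{\rho\}$ play $\rho(t)$, and let the deviant types follow $x$. Normal types best respond because each $\rho$ is a minimizer. Deviant types face the same problem as in the auxiliary game. We obtain an equilibrium with expected loss at most $\Lambda\varepsilon$.

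Finally, each new fiber at $(\omega,\rho)$ projects to the corresponding old fiber at $\omega$. By induction on $l$, the new maps satisfy $\chi_l'(\omega,\rho)=\chi_l(\omega)$. Hence all DIDMs agree. ∎

## B Proof of Proposition 4.2

### B.1 Gains

The *gain* of a switch is the increase in its owner's payoff when it changes from $0$ to $1$. For normal types, (1) gives
$$
\begin{aligned}
\gamma_a&=(13-8s-4y)(2b-1)+30y(1-z)-\eta,\\
\gamma_b&=(13-8s-4y)(2a-1)-\eta,\\
\gamma_z&=\tfrac1{10}(2s-1)+30y(1-a),\\
\gamma_s&=8|a-b|-1+\tfrac1{10}(2z-1),\\
\gamma_y&=4|a-b|-1-30(1-z)(1-a).
\end{aligned}\tag{2}
$$
In particular, $|\gamma_a|\le44$, $-1.1\le\gamma_s\le7.1$, and $-31\le\gamma_y\le3$. The factors of each product in (2) belong to different players, so they are independent at every state.

For every type, including the gates, the gain of a switch does not depend on the other switch of the same player. Let $G$ be the conditional expected gain of a switch, and let $p$ be the probability that the switch equals $1$. The regret of the type is then the sum, over its switches, of $(1-p)\max\{G,0\}+p\max\{-G,0\}$. Since the regret is at most $\tau^3$,
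$$G\ge\tau^2\ \Rightarrow\ \text{high},\qquad G\le-\tau^2\ \Rightarrow\ \text{low},\qquad \text{mixed}\ \Rightarrow\ |G|<\tau^2.\tag{3}$$

Fix a level $k$, and let $M$ be the probability that $a\ne b$, conditional on the links of this level.

### B.2 The Driver

**Lemma B.1.** *At every link of level $k$ we have $\mathbb E[y(1-z)]\le\tau$. If $M\le1/20$, then $c_k$ is off. If $M\ge2/5$, then $c_k$ is on.*

*Proof.* For $k<N$, the type $c_k$ assigns probability $q=4K/(W+4K)<0.008$ to $h_{k+1}$, and the remainder to the links of level $k$. For $k=N$, put $q=0$. Let $G_s,G_y$ be its expected gains. We apply (2) and (3).

If $M\le1/5$, then
$$G_y\le-0.2(1-q)+3q<-0.1,$$
so $y$ is low. If $M\ge1/5$, then
$$G_s\ge0.5(1-q)-1.1q>0.4,$$
so $s$ is high. In the latter case, consider any chain type of player 2 at level $k$. It consists only of links of this level, so its gain from $z$ is at least $(1-2\tau)/10$, and $z$ is high. In both cases, $\mathbb E[y(1-z)]\le\tau$ at every link.

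If $M\le1/20$, then $y$ is low and
$$G_s\le-0.5(1-q)+7.1q<-0.4,$$
so $c_k$ is off. If $M\ge2/5$, then $z$ is high at every link and
$$G_y\ge(0.6-30\tau)(1-q)-31q>0.3,$$
so $c_k$ is on. ∎

### B.3 The Chain

**Lemma B.2.** *If a chain type of level $k$ is low (respectively high), then so are all later types of that chain. If the tail is mixed, then $M\ge2/5$.*

*Proof.* Let $\sigma_j\in[-1,1]$ be the mean of $2a-1$ or $2b-1$ for the type $t_{k,j}$, and put $\sigma_{K+1}=0$. Let $C\in[1,13]$ be the mean of $13-8s-4y$ for $c_k$. For $1\le j\le K$, put $p_j=w_j/(w_j+w_{j+1})$, where $w_{K+1}=0$. Then $p_K=1$ and
$$2p_j-1\ge\frac1{2K}=50\eta.$$

The expected gain $G_j$ of the switch $a$ or $b$ of $t_{k,j}$ satisfies
$$\Big|G_j-C\big(p_j\sigma_{j-1}+(1-p_j)\sigma_{j+1}\big)\Big|\le2\eta.\tag{4}$$
Indeed, by Lemma B.1, the remaining terms of (2) contribute at most $\eta+30\tau$ at a link. The only other state involved is $r_k$, when $j=K$. It has conditional probability at most $\tau/2$, and so changes $G_K$ by at most $44\tau$. Finally, $\eta+74\tau\le2\eta$.

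If $t_{k,j-1}$ is high, then $\sigma_{j-1}\ge1-2\tau$, and
$$p_j\sigma_{j-1}+(1-p_j)\sigma_{j+1}\ge50\eta-2\tau\ge49\eta.$$
By (4), $G_j\ge47\eta$, so $t_{k,j}$ is high. The low case is symmetric. Induction gives the first assertion.

If the tail is mixed, then every type of the chain is mixed, by the first assertion. By (3) and (4),
$$|p_j\sigma_{j-1}+(1-p_j)\sigma_{j+1}|\le3\eta\qquad(1\le j\le K).$$
Thus $|\sigma_{K-1}|\le3\eta$. Since $p_j\ge1/2$, we also have $|\sigma_{j-1}|\le|\sigma_{j+1}|+6\eta$ for $j<K$. As $K$ is even, it follows that $|\sigma_j|\le3K\eta=0.03$ for every odd $j$.

Each link contains a chain type of odd index. The probability of $a\ne b$ at $e_{k,j}$ is therefore $(1-\sigma_{j-1}\sigma_j)/2\ge0.485$. ∎

### B.4 The Head

**Lemma B.3.** *Under the hypothesis of Proposition 4.2, the head of level $k$ is low if $c_{k-1}$ is off, and high if $c_{k-1}$ is on.*

*Proof.* The head assigns probability $2/3$ to $h_k$ and $1/3$ to $e_{k,1}$. By Lemma B.1, its expected gain at $e_{k,1}$ has absolute value at most $13.1$. At $h_k$, each of $b$ and $z$ equals $1$ with probability at most $0.02$.

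If $c_{k-1}$ is off, the expected gain at $h_k$ is at most
$$-0.96(13-12\tau)+30\tau<-12.4.$$
The overall gain is then below $-3$. If $c_{k-1}$ is on, the expected gain at $h_k$ is at least
$$-13+30\cdot0.98(1-\tau)-\eta>16.$$
The overall gain is then above $6$. Apply (3). ∎

*Proof of Proposition 4.2.* If $c_{k-1}$ is off, then the whole chain is low by Lemmas B.3 and B.2. Hence $M\le2\tau$, and $c_k$ is off by Lemma B.1. If $c_{k-1}$ is on, then the whole chain is high by Lemmas B.3 and B.2. If the tail is mixed, then $M\ge2/5$ by Lemma B.2, and $c_k$ is on by Lemma B.1. ∎

## C Proof of Proposition 4.3

The output of $d_{N+1}$ and the switch $s$ of $d_1$ both have gain $-1$, so both are low.

Let $m_k$ be the probability that $\max\{a,o_{k+1}\}=1$ at $r_k$. If $t_{k,K}$ or $d_{k+1}$ is high, then $m_k\ge1-\tau$. If both are low, then $m_k\le2\tau$. For $2\le k\le N$, the output of $d_k$ has expected gain $\frac12(m_k-\frac12)$. By (3), it is high in the first case and low in the second.

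Downward induction now gives $m_1\ge1-\tau$ if some tail is high, and $m_1\le2\tau$ if all tails are low. The output of $d_1$ has expected gain
$$\frac{\tau}{\tau+4K}\Big(\frac12-m_1\Big).$$
This is below $-\tau^2$ in the first case and above $\tau^2$ in the second. By (3), $c_0=d_1$ is off or on, respectively. ∎

## D Proofs of the Corollaries

*Proof of Corollary 5.1.* It remains to exclude distributions other than the point mass at $\mathbf 0$. Take $m$ equally likely states $e_1,\dots,e_m$. At $e_j$, the types are $t_{j-1}$, $t_j$, and a single type of player 3 common to all states. Even indices belong to player 1 and odd indices to player 2. The type $t_0$ has payoff $-a$, and all other types are normal. This is a $1/m$-elaboration.

Consider an equilibrium, and let $M$ be the probability that $a\ne b$. By (2), if $M\le1/5$, then $y=0$. If $M\ge1/5$, then $s=1$, and every type of player 2 sets $z=1$. In both cases $y(1-z)=0$.

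The type $t_0$ plays $a=0$. If $t_{j-1}$ sets its switch $a$ or $b$ to $0$, the corresponding gain of $t_j$ is at most $-\eta$. By induction, $a=b=0$ everywhere. Then (2) gives $s=y=0$, and finally $z=0$.

Thus $\mathbf 0$ is the only equilibrium outcome for every $m$. No other distribution can be robust, and $\mathbf 0$ is excluded by Theorem 4.1. ∎

*Proof of Corollary 5.2.* For part 1, give the normal types of $U_N$ the payoffs $g'$. Each regret changes by at most $\tau^3$. Every equilibrium of the new elaboration is therefore a $\tau^3$-equilibrium of $U_N$, and Theorem 4.1 applies. If $g'$ has common interest, then $\mathbf 0$ is still its unique maximizer, since $\tau^3<\eta$. It is canonically robust by Theorem 3.2(1), after adding a constant to the loss.

For part 2, give each switch to its own player, with the partition and payoffs of its former owner. The arguments above use only the gains, the implications (3), and the independence of switches that had different owners. All three are preserved. ∎
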